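# ESTIMATION OF THE ENTROPY OF AN UNKNOWN DISSIPATIVE SYSTEM, AND THE SMOOTHNESS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

A bounded Hölder function of the state of an unknown ergodic dynamical system is observed in white Gaussian noise of unknown variance. We construct one sequence of estimators which converges almost surely to the entropy of the noiseless signal for all smooth dissipative systems on separable Banach spaces. Here smooth means $C^{1+\alpha}$, with singularities allowed under a logarithmic integrability condition. Dissipative means that the derivative contracts the measure of noncompactness on average. The two-dimensional Navier–Stokes equations are included. Both conditions are sharp. In particular, for interval maps whose derivative has a given concave modulus of continuity, entropy can be estimated if and only if the modulus is dominated by a power. For any other modulus, no estimator has even a bounded asymptotic error.

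*AMS 2020 subject classifications.* Primary 37A35, 94A17; secondary 37L30, 62M09.

*Key words and phrases.* Kolmogorov–Sinai entropy, ergodic source, sequence of estimators, upper semicontinuity, infinite-dimensional dynamical system.

---

Fix a positive integer $q$ and give $R^q$ the maximum norm. For $L=1,2,\dots$, let $W_L$ be the compact space of two-sided sequences from $[-L,L]^q$. Let $T$ be the shift, and let $\mathcal P_L$ be the set of stationary probability measures on $W_L$, with the weak topology. A *source* is an ergodic member $\nu$ of some $\mathcal P_L$. Its entropy $h(\nu)\in[0,\infty]$ is the supremum of the entropy rates of its finite quantizations, that is, the Kolmogorov–Sinai entropy of $T$. A *signal* $S=(S_k)$ is drawn from $\nu$, and we observe $X^n=(X_1,\dots,X_n)$, where
$$X_k=S_k+\sigma Z_k .$$
The $Z_k$ are independent standard normal vectors, independent of $S$. The noise level $\sigma\ge0$ is unknown.

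If $A$ is a bounded operator on a Banach space, let $\chi(A)$ be the infimum of the numbers $r$ such that the image of the unit ball can be covered by finitely many balls of radius $r$. Thus $\chi(A)=0$ when $A$ is compact.

Let $K$ be a Borel subset of a separable Banach space $\mathcal E$. Let $f:K\to K$ be a Borel map, $\mu$ an ergodic $f$-invariant probability measure, and $\varphi:K\to R^q$ a bounded Borel function. We call these data a *smooth dissipative system* if there are

- a number $\alpha\in(0,1]$,
- a Borel function $\Lambda:K\to[2,\infty)$ with $\int\log\Lambda\,d\mu<\infty$, and
- operators $A(x)$, $x\in K$, with $\|A(x)\|\le\Lambda(x)$ and $x\mapsto A(x)v$ Borel for each $v$,

such that, whenever $x,y\in K$ and $|y-x|\le1/\Lambda(x)$,
$$|f(y)-f(x)-A(x)(y-x)|\le\Lambda(x)|y-x|^{1+\alpha},\qquad|\varphi(y)-\varphi(x)|\le\Lambda(x)|y-x|^\alpha,\tag{1}$$
and such that
$$\int\log\chi(A(x))\,d\mu(x)<0.\tag{2}$$
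Let $(\xi_k)$ be the two-sided stationary sequence with $\xi_0\sim\mu$ and $\xi_{k+1}=f(\xi_k)$. The signal of the system is $S_k=\varphi(\xi_k)$. If the signal determines the state almost surely, its entropy is the entropy $h_\mu(f)$ of the system. In general it may be smaller.

A *modulus* is a continuous, concave, increasing function $\rho$ on $[0,\infty)$ which vanishes only at $0$. Let $\mathcal C(\rho)$ be the family of $C^1$ maps $f$ of a compact interval into itself such that $|f'(x)-f'(y)|\le C\rho(|x-y|)$ for some $C$.

Our main results are a positive theorem and its converse.

**THEOREM 1.** *There are continuous functions $Y_n:(R^q)^n\to R$, depending only on $q$ and $n$, with the following property. If $\nu$ is the law of the signal of a smooth dissipative system and $\sigma\ge0$, then $h(\nu)<\infty$ and $Y_n(X^n)\to h(\nu)$ a.s.*

**THEOREM 2.** *Let $\rho$ be a modulus for which there is no $\alpha>0$ with $\rho(t)=O(t^\alpha)$ as $t\downarrow0$. Let $\sigma\ge0$, $0\le B<\infty$, and Borel functions $Y_n:R^n\to R$ be given. Then there are $f\in\mathcal C(\rho)$ and an ergodic $f$-invariant measure $\mu$ such that, with $S_k=\xi_k$, the probability of*
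$$|Y_n(X^n)-h_\mu(f)|>B$$
*does not tend to zero.*

Theorem 1 comes from a statement about arbitrary sources. For a set $G$ of sequences, let $\operatorname{sep}(G,n,\varepsilon)$ be the largest number of members of $G$ any two of which differ by more than $\varepsilon$ in one of the coordinates $1,\dots,n$. Let $h^\sharp(\nu)$ be the infimum of the numbers $\gamma\ge0$ for which there are a Borel set $G$ with $\nu(G)>0$ and a constant $C$ such that
$$\operatorname{sep}(G,n,\varepsilon)\le C\varepsilon^{-C}e^{\gamma n},\qquad n\ge1,\quad 0<\varepsilon\le1.\tag{3}$$
The infimum of the empty set is $\infty$.

**THEOREM 3.** (a) *There are continuous functions $Y_n$ such that, for every source $\nu$ and every $\sigma\ge0$,*
$$h(\nu)\le\liminf_n Y_n(X^n)\le\limsup_n Y_n(X^n)\le h^\sharp(\nu)\quad\text{a.s.}$$

(b) *If $\nu$ is the law of the signal of a smooth dissipative system, then $h^\sharp(\nu)=h(\nu)<\infty$.*

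Our starting point is the theorem of Kieffer (1979) that upper semicontinuous convex functions of a finite-alphabet source are estimable in the mean. His principal example is entropy, which Bailey (1976) had shown to be estimable almost surely. For real-valued signals entropy is not upper semicontinuous. We recover it from two countable families of functions of Kieffer's type. The affine ones bound it from below, and the convex ones detect the inequality (3).

The problem of measuring entropy from a time series was raised by the study of turbulence; see Grassberger and Procaccia (1983), Eckmann and Ruelle (1985), and the survey of McGoff, Mukherjee and Pillai (2015). The usual procedures involve iterated limits in sample size, block length and resolution. One cannot in general remove Gaussian noise from the orbit first (Lalley and Nobel (2006)).

For a given map of a compact manifold, entropy is upper semicontinuous in the $C^\infty$ case (Newhouse (1989)). In the $C^{1+\alpha}$ case it is a difference of upper semicontinuous functions, by the symbolic extension theorem of Luo and Yang (2026). Entropy at exponentially fine resolution, of which $h^\sharp$ is a version, goes back to Thieullen (1992), who worked in infinite dimensions. For the state of a $C^{1+\alpha}$ diffeomorphism of a compact manifold, Theorem 3(b) is in substance a theorem of Ben Ovadia and Rodriguez Hertz (2024). The point of Theorem 3(b) is that it holds for every Hölder observation, however much information the observation loses, and that it allows singularities and infinite dimension together.

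The nested horseshoes used for Theorem 2 follow an idea of Downarowicz and Newhouse (2005), who showed that $C^1$ systems may have no symbolic extension. Theorem 2 locates the exact threshold for estimation, and it applies to all Borel estimators acting on exact data. Our positive results concern existence only. We claim no rate of convergence and no efficient algorithm.

Here are two consequences.

**COROLLARY 1.** *Let $\rho$ be a modulus, let $\sigma\ge0$, and take $S_k=\xi_k$. The following are equivalent:*

(a) *one sequence of estimators converges a.s. to $h_\mu(f)$ for all $f\in\mathcal C(\rho)$ and all ergodic $\mu$;*

(b) *the same holds with convergence in probability;*

(c) *$\rho(t)=O(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$.*

Indeed, under (c) conditions (1) and (2) hold with $\Lambda$ constant, so Theorem 1 gives (a). Theorem 2 shows that (b) implies (c).

**COROLLARY 2.** *Let $K$ be a compact subset of a separable Hilbert space with a given orthonormal basis. Let $f:K\to K$ satisfy the first inequality in (1) with $\Lambda$ constant, and with operators $A(x)$ which carry the unit ball into one fixed compact set. If $q$ is large enough and $\varphi$ consists of the first $q$ coordinates, then $Y_n(X^n)\to h_\mu(f)$ a.s., for every ergodic $\mu$ and every $\sigma\ge0$.*

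PROOF. We use the determining-modes argument of Foias and Prodi (1967). Choose $r\le1/\Lambda$ with $\Lambda r^\alpha\le1/4$. Let $\Pi$ be the orthogonal projection which deletes the first $q$ coordinates. For large $q$ we have $|\Pi x|\le r/2$ and $\|\Pi A(x)\|\le1/4$ for all $x\in K$.

Suppose two two-sided orbits have the same signal. Their differences $v_k$ satisfy $v_k=\Pi v_k$, and so $|v_k|\le r$. By (1), $|v_{k+1}|\le|v_k|/2$ for every integer $k$. Hence all the $v_k$ vanish. Thus the signal determines the state, and Theorem 1 applies. ∎

**EXAMPLES.** 1. The time-one map of the two-dimensional Navier–Stokes equations, on a bounded smooth domain with a steady force, satisfies the hypotheses of Corollary 2 on its global attractor; see Temam (1997). The entropy of the flow can therefore be estimated from noisy measurements of sufficiently many modes. The viscosity and the force need not be known. A single Hölder probe suffices to estimate the entropy of its own signal.

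2. In finite dimensions (2) is automatic. Theorem 1 thus covers all $C^{1+\alpha}$ maps of compact manifolds. It also covers $C^2$ maps with a singular set $\Sigma$, provided the first two derivatives are bounded by a power of $1/\operatorname{dist}(x,\Sigma)$ and $\log\operatorname{dist}(x,\Sigma)$ is integrable. Dispersing billiards with their smooth invariant measure are of this kind (Katok and Strelcyn (1986)).

3. The inequality in (2) must be strict. Let $\mathcal E$ be the Hilbert space of real sequences with $\sum_{k\ge1}x_k^2/k^2<\infty$, let $f$ be the shift, and let $\varphi(x)=x_1$. Then $f$ is a weighted shift with weights $(k+1)/k\to1$, so $\chi(f)\le1$. Every scalar source is a signal of this linear system, with $K=[-L,L]^{\mathbb N}$ for some $L$. By Theorem 2, their entropy cannot be estimated.

We now prove Theorem 3, which implies Theorem 1, and then Theorem 2. The first two lemmas adapt Kieffer's principle to noisy real-valued data.

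**LEMMA 1.** *If $F:\mathcal P_L\to R$ is upper semicontinuous and affine, there is an upper semicontinuous $g:W_L\to[-\infty,\infty)$ such that $F(\nu)=\int g\,d\nu$ for all $\nu\in\mathcal P_L$.*

PROOF. By Lemma 6 of Kieffer (1979), $F$ is the limit of a decreasing sequence of continuous affine functions $F_i$. Every continuous affine function on $\mathcal P_L$ is a uniform limit of functions $\nu\mapsto\int g\,d\nu$ with $g$ continuous. Approximating $F_i+2\cdot4^{-i}$ to within $4^{-i}$, we obtain continuous $g_i$ such that $\int g_i\,d\nu$ decreases strictly to $F(\nu)$ for every $\nu$.

For each $i$, some average $d_i=N^{-1}\sum_{k<N}(g_{i+1}-g_i)\circ T^k$ is negative everywhere. Otherwise a limit of empirical measures would be a stationary $\nu$ with $\int(g_{i+1}-g_i)\,d\nu\ge0$. Put $g=g_1+\sum_id_i$ and apply monotone convergence. ∎

**LEMMA 2.** *Let $\Theta$ be a compact metric space, and let $g:\Theta\times W_L\to[-\infty,\infty)$ be upper semicontinuous. There are continuous functions $u_n$ such that, for every source $\nu$ and every $\sigma\ge0$, almost surely*
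$$u_n(X^n)\to\sup_{\theta\in\Theta}\int g(\theta,s)\,d\nu(s)\quad\text{if }\nu\in\mathcal P_L\text{ and }\sigma\le L,$$
*and $u_n(X^n)\to-\infty$ otherwise.*

PROOF. Choose continuous $g_n\downarrow g$. Let $t$ range over all rational vectors in $(R^q)^p$, for all lengths $p=p(t)\ge1$, and let $\|t\|$ be the Euclidean norm. Choose weights $w_t>0$ with $\sum w_tp(t)<\infty$. Write $x_{[k]}=(x_{k+1},\dots,x_{k+p})$, and set
$$D_n(x;s,\tau)=\sum_{t:\,p(t)\le n}w_t\left|\frac1n\sum_{k=0}^{n-p}\Big(e^{it\cdot x_{[k]}}-e^{it\cdot s_{[k]}-\tau^2\|t\|^2/2}\Big)\right|,$$
$$u_n(x)=\max_{\theta\in\Theta,\ s\in W_L,\ 0\le\tau\le L}\left\{\frac1n\sum_{k=0}^{n-1}g_n(\theta,T^ks)-n^{1/4}D_n(x;s,\tau)\right\}.$$
By compactness, $u_n$ is continuous.

Given $S$, the terms of the inner sum in $D_n(X^n;S,\sigma)$ are bounded and have mean zero. Those with $k$ in one residue class modulo $p$ are independent. By the Marcinkiewicz–Zygmund and Minkowski inequalities, $D_n(X^n;S,\sigma)$ has $L^8$ norm $O(n^{-1/2})$. The Borel–Cantelli lemma gives
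$$n^{1/4}D_n(X^n;S,\sigma)\to0\quad\text{a.s.}\tag{4}$$
If $\nu\in\mathcal P_L$ and $\sigma\le L$, we may take $s=S$ and $\tau=\sigma$ in the maximum. By (4) and the ergodic theorem, $\liminf u_n(X^n)\ge\int g(\theta,s)\,d\nu(s)$ a.s., for each $\theta$.

For the upper bound, consider an outcome for which (4) holds and the empirical measures of $S$ converge to $\nu$. Suppose $u_n(X^n)\ge a>-\infty$ along a subsequence, and let $(\theta_n,s^{(n)},\tau_n)$ attain the maximum. Since $g_n\le g_1$, we have $D_n(X^n;s^{(n)},\tau_n)\to0$. Pass to a further subsequence along which $\theta_n\to\theta$, $\tau_n\to\tau$, and $n^{-1}\sum_{k<n}\delta_{T^ks^{(n)}}\to\nu'\in\mathcal P_L$. Comparison with (4) shows that the finite-dimensional characteristic functions satisfy
$$\hat\nu'(t)e^{-\tau^2\|t\|^2/2}=\hat\nu(t)e^{-\sigma^2\|t\|^2/2}$$
for all rational $t$, and hence for all $t$. If $\tau\ne\sigma$, one of $\nu,\nu'$ would be the convolution of the other with a nondegenerate Gaussian law. This is impossible, as both have bounded support. Therefore $\sigma=\tau\le L$ and $\nu=\nu'\in\mathcal P_L$.

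Finally, $g_n\le g_j$ for $n\ge j$, so $a\le\int g_j(\theta,s)\,d\nu(s)$ for each $j$. Let $j\to\infty$. ∎

The next lemma is the easy half of Katok's (1980) entropy formula.

**LEMMA 3.** *For every source, $h(\nu)\le h^\sharp(\nu)$.*

PROOF. Let $G$ and $\gamma$ satisfy (3), with $\nu(G)>0$. Let $Q$ be a finite grid partition whose cell boundaries have probability zero, and let $h_Q$ be the entropy rate of the quantized signal. Given $\delta>0$, choose $\varepsilon\le1$ so that $S_0$ is within $\varepsilon$ of a boundary with probability less than $\delta$.

By the Shannon–McMillan–Breiman and ergodic theorems, there are $n_0$ and a set $G'\subset G$ with $\nu(G')>0$ such that the following holds for $s\in G'$ and $n\ge n_0$. The word $Q(s_1)\cdots Q(s_n)$ has probability at most $e^{-n(h_Q-\delta)}$, and at most $\delta n$ of $s_1,\dots,s_n$ are within $\varepsilon$ of a boundary. Each member of a maximal separated subset of $G'$ then accounts for at most $|Q|^{\delta n}$ words. Hence
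$$\nu(G')\le\operatorname{sep}(G,n,\varepsilon)\,|Q|^{\delta n}e^{-n(h_Q-\delta)} .$$
Letting $n\to\infty$ and then $\delta\to0$ gives $h_Q\le\gamma$. Now let the mesh of $Q$ tend to zero. ∎

**PROOF OF THEOREM 3(a).** We first produce lower bounds. For $\nu\in\mathcal P_L$ and $j\ge1$, let $F_j(\nu)$ be the average, over $t\in[0,1]^q$, of the entropy rate of the process $\lfloor jS_k+t\rfloor$. The function $F_j$ is bounded and affine.

It is also upper semicontinuous. Given $\nu$, the cell boundaries are $\nu$-null for almost every $t$. For these $t$ the entropy rate is an infimum of functions continuous at $\nu$, and Fatou's lemma applies. Since the mesh tends to zero with $1/j$, Fatou's lemma also gives $\sup_jF_j(\nu)=h(\nu)$.

Apply Lemmas 1 and 2 to every pair $(L,j)$. We obtain a countable family of continuous estimators $H^-_{j,n}$, indexed again by $j$, such that a.s.
$$H^-_{j,n}\to H^-_j\in[-\infty,\infty),\qquad\sup_jH^-_j=h(\nu).$$

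For upper bounds, fix $L$ and a rational $\gamma\ge0$. Let $\Theta$ be the family of nonempty closed sets $G\subset W_L$ which satisfy (3) with $C=L$. Separation is defined by strict inequalities. It follows that $\Theta$ is compact in the Hausdorff metric, and that taking the closure of a set does not change $\operatorname{sep}$. The function $g(G,s)=1_G(s)$ is upper semicontinuous. Lemma 2 therefore gives estimators $u_n$ which converge to the convex parameter $\sup_{G\in\Theta}\nu(G)$, or to $-\infty$.

If the limit is positive, then $h^\sharp(\nu)\le\gamma$. Conversely, if $h^\sharp(\nu)<\gamma$, the limit is positive for all large $L$. Consider all the estimators
$$\gamma+\frac1{i\max(u_n,1/n)},$$
as $L$, $\gamma$ and the positive integer $i$ vary, and list them as $H^+_{j,n}$. Almost surely,
$$H^+_{j,n}\to H^+_j\in(0,\infty],\qquad\inf_jH^+_j=h^\sharp(\nu).$$

Now set
$$\psi_{j,n}(y)=\min\big(H^+_{j,n},\max(H^-_{j,n},y)\big),\qquad Y_n=\psi_{1,n}\circ\cdots\circ\psi_{n,n}(0).$$
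For $j\le n$,
$$\min\big(H^-_{j,n},H^+_{1,n},\dots,H^+_{j,n}\big)\le Y_n\le\max\big(H^+_{j,n},H^-_{1,n},\dots,H^-_{j,n}\big).$$
By Lemma 3, $H^-_i\le H^+_j$ for all $i$ and $j$. So all limit points of $Y_n$ lie in $[H^-_j,H^+_j]$, for every $j$. ∎

**DEFINITIONS.** For the next three lemmas, fix a smooth dissipative system. Let $(\Omega,P)$ be the space of two-sided orbits $(\xi_k)$ in $K$, with their stationary distribution. The shift $T$ on $\Omega$ is invertible and ergodic. Write $\Lambda_k=\Lambda(\xi_k)$ and $A_k=A(\xi_k)$. Invariant null sets will be discarded without comment.

Lemma 4 is a measure-theoretic form of the finite-dimensionality theorem of Mañé (1981a).

**LEMMA 4.** *There are a Borel set $K_0\subset K$ with $\mu(K_0)>0$ and a constant $D$ such that, for $0<r\le1$, the set $K_0$ has a partition into at most $Dr^{-D}$ Borel sets of diameter at most $r$.*

PROOF. Let $e_M(x)$ be the infimum of the radii for which $M$ balls cover the image of the unit ball under $A(x)$. By separability $e_M$ is Borel. Also $e_M\le\Lambda$, and $e_M(x)\downarrow\chi(A(x))$ as $M\to\infty$. By (2), we can choose $M$ and $\eta,\beta>0$ so that the integrable function
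$$J(x)=\big\lceil\beta^{-1}\log(e_M(x)+2\eta)\big\rceil$$
has negative integral.

Write $J_k=J(\xi_k)$ and $R_k=\exp\big(\beta\sum_{0\le i<k}J_i\big)$. By the ergodic theorem, there are constants $a,C>0$ and a compact set $K_1\subset K$ of positive measure such that $\xi_0\in K_1$ implies
$$R_k\le Ce^{-ak},\qquad\Lambda_k\le Ce^{\alpha ak},\qquad\sum_{0\le i<k}|J_i|\le Ck\qquad(k\ge0).$$
Choose $r_0\le1$ so small that, whenever $\xi_0\in K_1$, the numbers $r_k=r_0R_k$ satisfy $2r_k\Lambda_k\le1$ and $2\Lambda_k(2r_k)^\alpha\le\eta$. Let $K_1$ be covered by $N_0$ balls of radius $r_0$.

Consider the points of $K_1$ with prescribed values of $J_0,\dots,J_{n-1}$. We claim that for $k\le n$ their image under $f^k$ is covered by $N_0M^k$ balls of radius $r_k$. Suppose this is true for some $k<n$. Take one of the balls, with center $z$, and a point $x$ of the image in it. For any other such point $y$, (1) shows that $f(y)$ is within $\eta r_k$ of
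$$f(x)+A(x)(z-x)+A(x)(y-z).$$
The last term lies in one of $M$ balls of radius $(e_M(x)+\eta)r_k$. So $f(y)$ lies in one of $M$ balls of radius $(e_M(x)+2\eta)r_k\le r_{k+1}$. This proves the claim.

There are at most $2^{(C+2)n}$ possible sequences $J_0,\dots,J_{n-1}$. Hence, for some $C'$ and all $n\ge1$, the set $f^n(K_1)$ is covered by $e^{C'n}$ closed balls of radius $Ce^{-an}$.

Almost surely, for every large $n$ there is $m\in[n,2n]$ with $\xi_{-m}\in K_1$. Thus for some $n_0$ the set
$$K_0=K\cap\bigcap_{n\ge n_0}\ \bigcup_{m=n}^{2n}\overline{f^m(K_1)}$$
has positive measure. It has the required covering numbers. ∎

We use the following consequence of the multiplicative ergodic theorem of González-Tokman and Quas (2014). Let $(A_k)$ be a strongly measurable stationary sequence of operators on a separable Banach space, over an invertible ergodic transformation of a Lebesgue space, with $\log^+\|A_0\|$ integrable. Let $\kappa=\lim n^{-1}\log\chi(A_{n-1}\cdots A_0)$. For all but countably many $\delta>\kappa$, there is a measurable stationary splitting $\mathcal E=\mathcal U_k\oplus\mathcal V_k$ with these properties:

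- $\mathcal U_k$ is finite dimensional, possibly zero, and $\mathcal V_k$ is closed;
- $A_k\mathcal U_k=\mathcal U_{k+1}$ and $A_k\mathcal V_k\subset\mathcal V_{k+1}$;
- nonzero vectors in $\mathcal U_k$ have forward exponential growth rate greater than $\delta$;
- vectors in $\mathcal V_k$ have growth rate at most some constant $\delta'<\delta$.

In our case $\kappa<0$, by (2) and the submultiplicativity of $\chi$.

**LEMMA 5.** *For all but countably many $\delta>0$, there is a stationary sequence $\ell_k=\ell_0\circ T^k$, with values in $[1,\infty)$, such that $\ell_{k-1}\le\Lambda_k\ell_k$ and*
$$\sum_k|w_k|\le\sum_k\ell_k\,|w_{k+1}-e^{-\delta}A_kw_k|\tag{5}$$
*for every finitely supported sequence $(w_k)$ in $\mathcal E$.*

PROOF. Take the splitting above, and put $\tilde A_k=e^{-\delta}A_k$. Let $\Pi_k$ be the projection onto $\mathcal V_k$ along $\mathcal U_k$. Define the Green function
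$$R(m,k)=\begin{cases}\tilde A_{m-1}\cdots\tilde A_{k+1}\Pi_{k+1},&m>k,\\[2pt]-\big(\tilde A_k\cdots\tilde A_m|_{\mathcal U_m}\big)^{-1}(I-\Pi_{k+1}),&m\le k.\end{cases}$$

As $m\to+\infty$, the norm of $R(m,k)$ decays exponentially, by the uniform boundedness principle. On $\mathcal U$ we have an invertible finite-dimensional cocycle with positive finite exponents. The logarithm of the modulus of its determinant is therefore integrable, and so is $\log^+$ of the norm of its inverse. The classical two-sided Oseledets theorem then gives exponential decay as $m\to-\infty$. Hence
$$\ell_k=1+\sum_m\|R(m,k)\|<\infty .$$

Telescoping the two components of $w$ gives $w_m=\sum_kR(m,k)(w_{k+1}-\tilde A_kw_k)$, and (5) follows. Also,
$$R(m,k-1)=R(m,k)\tilde A_k+1_{\{m=k\}}I .$$
Thus $\ell_{k-1}\le2+\Lambda_k(\ell_k-1)\le\Lambda_k\ell_k$. ∎

Fix such a $\delta$. Choose $b$ so that
$$\Omega_0=\{\xi_0\in K_0,\ \ell_0\le b,\ \Lambda_0\le b\}$$
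has positive probability. The code in the next lemma is built by the return-time method of Mañé (1981b).

**LEMMA 6.** *There is a countably valued process $c_k=c_0\circ T^k$, with $H(c_0)<\infty$ and $\{c_0\ne0\}=\Omega_0$, which has the following property. Suppose two orbits $\xi,\xi'$ have the same word $c_0\cdots c_n$, with $c_0\ne0$ and $c_n\ne0$. Then the differences $v_k=\xi'_k-\xi_k$ satisfy*
$$|v_k|\le1/\Lambda(\xi_k),\qquad|v_k|\le2b^2\big(e^{\delta n}|v_0|+|v_n|\big)\qquad(0\le k<n).$$

PROOF. On $\Omega_0$, let $\tau$ be the first return time to $\Omega_0$, and put $\Lambda^*=\Lambda_0\Lambda_1\cdots\Lambda_\tau$. By Kac's formula, $\log\Lambda^*$ is integrable over $\Omega_0$. By Lemma 5, $\Lambda_k\ell_k\le b\Lambda^*$ for $0\le k<\tau$.

Let $j$ be the least integer with
$$2^{-j}\le(\Lambda^*)^{-2}(2b\Lambda^*)^{-1/\alpha}.$$
On $\Omega_0$, let $c_0$ record $j$ and the cell containing $\xi_0$ in the partition of Lemma 4 for $r=2^{-j}$. Elsewhere let $c_0=0$. The variable $j$ is integrable, and given $j$ there are at most $D2^{Dj}$ cells. So $H(c_0)<\infty$.

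Below, $\Lambda_k$, $A_k$, $\ell_k$, $\tau$ and $\Lambda^*$ refer to the orbit $\xi$. If $|v_k|\le1/\Lambda_k$, then (1) gives $|v_{k+1}|\le2\Lambda_k|v_k|\le\Lambda_k^2|v_k|$. Since $|v_0|\le2^{-j}$, induction yields
$$|v_k|\le(2b\Lambda^*)^{-1/\alpha}\le(2\Lambda_k\ell_k)^{-1/\alpha}\le1/\Lambda_k\qquad(0\le k<\tau).$$
Repeating this at each visit to $\Omega_0$, we get $|v_k|\le(2\Lambda_k\ell_k)^{-1/\alpha}\le1/\Lambda_k$ for all $0\le k<n$. By (1), for these $k$,
$$\ell_k|v_{k+1}-A_kv_k|\le|v_k|/2 .$$

Apply (5) with $w_k=e^{-\delta k}v_k$ for $0\le k\le n$, and $w_k=0$ otherwise. On the right, the terms with $0\le k<n$ total at most $\frac12\sum|w_k|$. The terms with $k=-1$ and $k=n$ are at most $b^2|w_0|$ and $b^2|w_n|$. Therefore
$$\sum_k|w_k|\le2b^2\big(|v_0|+e^{-\delta n}|v_n|\big),$$
which gives the second estimate. ∎

**PROOF OF THEOREM 3(b).** Let $h(c)$ be the entropy rate of the process $c$, and let $h(c\mid S)$ be its conditional entropy rate given the whole signal. By the Abramov–Rokhlin formula, the finite number $\Delta h=h(c)-h(c\mid S)$ satisfies $0\le\Delta h\le h(\nu)$.

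We apply the ergodic theorem and the Shannon–McMillan–Breiman theorem, in both its ordinary and its conditional form (see Downarowicz (2011)). They give a constant $C\ge1$ and a set $\Omega_1\subset\Omega_0$ of positive probability on which, for every $n\ge1$:

(i) the word $c_0\cdots c_n$ has probability at least $C^{-1}e^{-n(h(c)+\delta)}$;

(ii) its conditional probability given $S$ is at most $Ce^{-n(h(c\mid S)-\delta)}$;

(iii) $\Lambda_n\le Ce^{\delta n}$;

(iv) $c_k\ne0$ for some $k$ with $n<k\le(1+\delta)n+C$.

Let $P_s$ be the conditional distribution given $S=s$. For some $p>0$, there is a Borel set $G$ with $\nu(G)>0$ such that $P_s(\Omega_1\cap\{S=s\})\ge p$ for all $s\in G$. We bound $\operatorname{sep}(G,n,\varepsilon)$.

Put $m=\lfloor(1+\delta)n+C\rfloor$, and define $r\in(0,1]$ by
$$Ce^{\delta n}\big(4b^2e^{\delta m}r\big)^\alpha=\varepsilon .$$
On $\Omega_1$, let $n'$ be the first time after $n$ at which $c_{n'}\ne0$. By (iv), it is determined by $c_0\cdots c_m$. Divide $\Omega_1$ into classes according to the word $c_0\cdots c_m$ and the cells of $\xi_0$ and $\xi_{n'}$ in the partition of Lemma 4 for this $r$. By (i), the number of classes is at most
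$$Ce^{m(h(c)+\delta)}\,D^2r^{-2D}.$$
By Lemma 6, (1) and (iii), two orbits in one class have signals within $\varepsilon$ of each other at the times $1,\dots,n$.

For $s\in G$, (ii) shows that $\Omega_1\cap\{S=s\}$ meets at least $pC^{-1}e^{m(h(c\mid S)-\delta)}$ classes. Separated members of $G$ meet disjoint collections of classes. Dividing, we find
$$\operatorname{sep}(G,n,\varepsilon)\le p^{-1}C^2D^2r^{-2D}e^{m(\Delta h+2\delta)}.$$
Here $r^{-2D}$ is a constant times $\varepsilon^{-2D/\alpha}e^{2D\delta(m+n/\alpha)}$. Hence
$$h^\sharp(\nu)\le(1+\delta)(\Delta h+2\delta+2D\delta)+2D\delta/\alpha<\infty .$$
The constants $D$ and $\alpha$ do not depend on $\delta$. Using $\Delta h\le h(\nu)$ and letting $\delta\downarrow0$, we get $h^\sharp(\nu)\le h(\nu)$. Lemma 3 completes the proof. ∎

**DEFINITIONS.** From now on $\rho$ is as in Theorem 2, and $\Delta=[-1,2]$. The *orbit law* of an invariant measure of a map of $\Delta$ is the distribution of $(\xi_1,\xi_2,\dots)$. Laws on $\Delta^{\mathbb N}$ carry the weak topology.

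Fix $C^\infty$ functions $\beta_0,\beta_1$ on $[0,1]$ which vanish near the endpoints, with $0\le\beta_0\le1$ and $-1\le\beta_1\le2$, and such that
$$\beta_0(x)=1,\qquad\beta_1(x)=3x-1\qquad(1/3\le x\le2/3).$$
To *add $c\beta_i$ on an interval* means to transfer $c\beta_i$ to that interval by the increasing affine change of variable, extend it by zero, and add it to the map in question.

A *stage* $(f,I,J,m,N)$ consists of a $C^\infty$ map $f:\Delta\to\Delta$, nondegenerate closed intervals $I,J\subset[0,1]$, and integers $m\ge1$, $N\ge2$, such that:

- $f$ is constant on $J$, with value $\min I$;
- $f^{m-1}$ maps $I$ onto $J$ by an increasing affine map;
- $f^i(I)\cap J=\emptyset$ for $0\le i<m-1$.

Cut $J$ into intervals $J^0,\dots,J^N$ of equal length $t=|J|/(N+1)$. The stage is *admissible* if $|I|\le t\rho(t)$.

Let $\tilde f:\Delta\to\Delta$ be obtained from $f$ by adding $|I|\beta_1$ on each of $J^1,\dots,J^N$. Then $\tilde f^m$ maps the middle third of each of these intervals affinely onto $J$, with slope $3(N+1)$. These $N$ *branches* form a horseshoe. Every ergodic measure $\kappa$ on $\{1,\dots,N\}^{\mathbb N}$ therefore gives an ergodic measure of $\tilde f$, with entropy $h(\kappa)/m$. This measure is nonatomic if $\kappa$ is, and its orbit law $\pi_\kappa$ depends continuously on $\kappa$. The *principal law* of the stage is $\pi_\kappa$ for the uniform product measure $\kappa$. Its entropy is $m^{-1}\log N$.

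**LEMMA 7.** *Let a stage, an ergodic $\kappa$, and a neighborhood $O$ of $\pi_\kappa$ be given. There is an admissible stage $(f_*,I_*,J_*,m_*,N_*)$ such that:*

(a) *$J_*$ is the middle third of $J^0$, and $f_*$ is obtained from $\tilde f$ by adding $c\beta_0$ on $J^0$, where $0\le c\le|I|$;*

(b) *its principal law lies in $O$ and has entropy at least $m^{-1}\log N$.*

PROOF. Put $s=3(N+1)$, and let $z_1z_2\cdots$ be a generic sequence for $\kappa$. For $l\ge1$, let $I_*$ be the set of $x\in I$ such that $\tilde f^{m-1}(x)$ follows the branches $z_1,\dots,z_l$ and then lands in $J_*$. This is an interval of length $|I|s^{-l-1}$. Take
$$c=\min I_*-\min I,\qquad m_*=m(l+1).$$
The images of $I_*$ avoid $J^0$ until they arrive at $J_*$. So we have a stage, whatever the value of $N_*\ge2$.

Choose $\varepsilon>0$ with $\log s>(1+2\varepsilon)\log N$. By hypothesis there are arbitrarily small $u$ with $\rho(u)\ge u^\varepsilon$. Choose $N_*$ so that $t_*=|J_*|/(N_*+1)$ lies in $[u,2u]$. In this way we find arbitrarily large $N_*$ with
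$$t_*\rho(t_*)\ge N_*^{-1-2\varepsilon}.$$
For these, put $l=\lceil(1+2\varepsilon)\log N_*/\log s\rceil$. Then $|I_*|\le s^{-l}\le t_*\rho(t_*)$, so the new stage is admissible. As $N_*\to\infty$,
$$\frac{\log N_*}{m_*}\to\frac{\log s}{m(1+2\varepsilon)}>\frac{\log N}{m}.$$

An orbit in the new horseshoe consists of stretches of length $m(l+1)$. After the first $m$ steps of a stretch, it follows the old branches $z_1,\dots,z_l$. On entering branch $z_j$ it is within $s^{-(l-j)}$ of the point with itinerary $z_jz_{j+1}\cdots$. Thus, for any prescribed accuracy, all but a bounded number of steps of each stretch follow one fixed generic orbit for $\pi_\kappa$ to that accuracy. The new principal law therefore tends to $\pi_\kappa$ as $l\to\infty$. Take $N_*$ large. ∎

A Borel estimator may depend discontinuously on exact data. We deal with this by a random change of coordinate. Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$, and put
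$$\Psi(x)=x+\frac1{100}\sum_{j\ge0}\frac{U_jx^j}{j!}.$$
This is always a $C^\infty$ diffeomorphism of $\Delta$ onto an interval. Given a bounded Borel function $Y_n$ and a law $\pi$ on $\Delta^{\mathbb N}$, define
$$\Gamma_n(\pi)=E\,Y_n\big(\Psi(x_1)+\sigma Z_1,\dots,\Psi(x_n)+\sigma Z_n\big),$$
where $x\sim\pi$, and $x$, $\Psi$, $Z$ are independent.

**LEMMA 8.** *The function $\Gamma_n$ is continuous at the orbit law of every nonatomic ergodic measure.*

PROOF. Under such a law, $x_1,\dots,x_n$ are a.s. distinct. It is therefore enough to show that the expectation over $\Psi$ and $Z$ is continuous in $(x_1,\dots,x_n)$ wherever these coordinates are distinct.

Condition on $Z$ and on $U_n,U_{n+1},\dots$. The argument of $Y_n$ is then the image of the uniform distribution on $[-1,1]^n$ under an affine map which depends continuously on $(x_1,\dots,x_n)$. The map is invertible, by the Vandermonde determinant. So the image distribution varies continuously in total variation. Now apply bounded convergence. ∎

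**PROOF OF THEOREM 2.** Suppose that the probability in the theorem tends to zero for every $f\in\mathcal C(\rho)$ and every ergodic $\mu$. Put $H=4B+3$, and truncate the $Y_n$ to $[0,H]$.

By concavity of $\rho$, the family $\mathcal C(\rho)$ contains all $C^\infty$ interval maps and is preserved under conjugation by $\Psi$. Conjugation also preserves entropy. So if $\pi$ is the orbit law of an ergodic measure $\mu$ of a map $f:\Delta\to\Delta$ in $\mathcal C(\rho)$, Fatou's lemma shows that
$$\text{every limit point of }\Gamma_n(\pi)\text{ is within }B\text{ of }\min(h_\mu(f),H).\tag{6}$$
By ergodic decomposition and Fatou's lemma again, the orbit law $\pi$ of any invariant measure of such a map satisfies
$$\limsup_n\Gamma_n(\pi)-\liminf_n\Gamma_n(\pi)\le2B.\tag{7}$$

We construct stages $(f_k,I_k,J_k,m_k,N_k)$ and open sets $O_k$. The principal law $\pi_k$ of stage $k$ will lie in $O_k$ and will have entropy at least $H$. Begin with $f_1=0$, $I_1=J_1=[0,1]$, $m_1=1$ and $\log N_1\ge H$. Let $O_1$ be the set of all laws.

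Suppose stage $k$ has been constructed. By (6) and Lemma 8, there are $n_k>k$ and an open neighborhood $O'\subset O_k$ of $\pi_k$ such that
$$\Gamma_{n_k}>H-B-1\quad\text{on }O'.$$
Nonatomic ergodic measures of entropy zero are dense among the stationary measures on a full shift (Sigmund (1970)). So there is such a measure $\kappa$ with $\pi_\kappa\in O'$. By (6) and Lemma 8, there are $n'_k>k$ and an open neighborhood $O_{k+1}$ of $\pi_\kappa$, with closure in $O'$, such that
$$\Gamma_{n'_k}<B+1\quad\text{on }\overline{O_{k+1}}.$$
Lemma 7 now supplies an admissible stage $k+1$ with $\pi_{k+1}\in O_{k+1}$.

We check that the maps converge to a member of $\mathcal C(\rho)$. Write $t_k=|J_k|/(N_k+1)$, so that $t_k\to0$. For $k\ge2$, each function added on an interval $J_k^i$ is a multiple of $\beta_0$ or $\beta_1$ by a factor at most $|I_k|\le t_k\rho(t_k)$. Its first derivative is therefore $O(\rho(t_k))$, and its second is $O(\rho(t_k)/t_k)$. By concavity, its derivative has modulus of continuity $C\rho$, with $C$ independent of $k$ and $i$. After increasing $C$, the same holds for the finitely many functions added when $k=1$.

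At any point, at most one of all these derivatives is nonzero. This is because later additions take place inside $J_{k+1}$, where the functions added up to stage $k$ are constant. Hence $f_k$ and $\tilde f_k$ converge in $C^1$ to a map $f_\infty:\Delta\to\Delta$ whose derivative has modulus $2C\rho$.

Let $\pi_\infty$ be a limit point of the $\pi_k$. It is stationary. By uniform convergence it is carried by orbits of $f_\infty$, so it is the orbit law of an invariant measure of $f_\infty\in\mathcal C(\rho)$. It lies in every $\overline{O_{k+1}}$. Consequently
$$\Gamma_{n_k}(\pi_\infty)-\Gamma_{n'_k}(\pi_\infty)>H-2B-2=2B+1$$
for every $k$. This contradicts (7). ∎
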